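# The Price of Missing Transitions in Learning Tree Languages from Positive Examples and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besombes and Marion identify a regular tree language in polynomial time from membership queries and a positive sample that uses every transition of the minimal automaton. We determine the cost of letting a sample of $n$ nodes miss up to $k$ transitions, for any fixed $k$ known to the learner.

Call a learner safe if its output accepts everything that the used transitions accept, and nothing outside the target. We prove that safe learning takes $\Theta(n^{2+\lceil k/2\rceil})$ queries in the worst case over all alphabets. The lower bound holds for randomized learners and arity two. Over a fixed alphabet it holds up to a polylogarithmic factor. The upper bound is deterministic and does not depend on the alphabet or its arities.

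For exact identification with $k\ge1$, we prove that $O(n^{(r-1)k+2})$ queries suffice over every fixed alphabet of maximum arity $r\ge2$, and that this is optimal already for four symbols. For words over a fixed alphabet, both tasks stay quadratic for every fixed $k$.

## 1 Introduction

### 1.1 Some motivations

The algorithm ALTEX of Besombes and Marion [4] receives some trees of an unknown regular language and asks whether other trees belong to it. It succeeds when the sample is *representative*, that is, when the sample uses all transitions of the minimal automaton. Their motivating examples are the sentences heard by a child and the documents found on a server. Such samples may well omit a few rare constructions.

Two remarks of [4] concern this situation. The abstract describes representativeness as a minimal requirement. Section 4 states that on other samples ALTEX computes a sub-automaton of the target. The second property would be valuable, since an incomplete sample would then never cause overgeneralization. It does not hold, even with one missing transition (Example 1). This leaves the main theorem of [4] intact, but it raises the question of whether another algorithm has the property, and at what cost.

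### 1.2 A mathematical model

We keep the paradigm of [4] and weaken the promise: at most $k$ transitions are unused. Let $\mathcal L$ be the target, $\mathcal E$ the sample, and $\mathcal L_{\mathcal E}$ the language of the sub-automaton formed by the used transitions. A *safe* learner returns an automaton $\mathcal H$ with

$$\mathcal L_{\mathcal E}\subseteq\mathcal L_{\mathcal H}\subseteq\mathcal L .$$

An *exact* learner returns an automaton for $\mathcal L$. For $k=0$ both tasks are the one solved by ALTEX.

### 1.3 The results

Let $n$ be the number of nodes of the sample. The bound $k$ is fixed and known to the learner.

- Safe learning needs $\Omega(n^{2+\lceil k/2\rceil})$ queries (Theorem 1). This cost is incurred on a sample that is in fact representative. The construction has arity two and a growing number of constants. Over five symbols it loses a polylogarithmic factor, and it loses nothing if equal subterms of the sample are counted once.
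- Safe learning is possible with $O(n^{2+\lceil k/2\rceil})$ queries, with a constant that depends on $k$ alone (Theorem 2).
- For $k\ge1$, exact learning over a fixed alphabet of maximum arity $r\ge2$ is possible with $O(n^{(r-1)k+2})$ queries. This is optimal for an alphabet of four symbols (Theorem 3).

A central feature of ALTEX is that the arity does not appear in the exponent. This feature survives any fixed number of missing transitions for safe learning. For exact learning it is lost with the first one.

Most of the work lies in showing that the exponent of Theorem 1 is the true one. We prove that any error of the hypothesis has a witness assembled from about $k/2$ freely chosen pieces of the sample (Lemma 5).

### 1.4 A web illustration

Suppose that a server accepts records with $\ell$ fields, each having $M$ possible values. A sample of $M$ records can display every value of every field. The server may accept all $M^\ell$ combinations, or all but one. In the second case the automaton needs only about two unused transitions per field. So $k$ missing transitions can hide an exception among about $M^{k/2}$ candidates. Theorem 2 shows that no use of larger arities, recursion or repeated subtrees hides an exception better.

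### 1.5 Related works

**Learning from positive examples and membership queries.** Angluin [1] identifies a word automaton with $m$ states over $\Sigma$ using $O(|\Sigma|\,|P|\,m)$ queries, given a set $P$ of words that reaches every live state. If $k$ transitions are missing, the prefixes of the sample extended by at most $k$ letters form such a set. Hence $O(n^2)$ queries suffice for words when $\Sigma$ and $k$ are fixed.

For trees, the closest result is [4], which treats $k=0$. We reuse its observation table, which descends from [2], and its idea of cutting contexts out of the sample. Kasprzik [7] revisits this setting and carries it over to residual automata. We know of no earlier tight bounds for tree samples with missing transitions.

**Other paradigms.** In conformance testing, a machine is compared with a specification under a bound on its number of extra states. Moore's combination locks [9] show that the cost is exponential in this number. The method of Vasilevskii [11] and Chow [5] gives complete test suites, and Vaandrager and Melse [10] extend its guarantee to machines whose states lie near a given set of access words. Our test terms play the part of such a suite. In these works on words, the extra states contribute a power of the alphabet size. Here the missing transitions contribute a power of the sample size.

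With equivalence queries, Drewes and Högberg [6] learn tree automata without representing dead states. Like them, we reduce a counterexample to a place where it first goes wrong. Marušić and Worrell [8] prove lower bounds in that model for weighted tree automata. Lemma 2 is a randomized form of a standard adversary argument [3].

## 2 Regular tree languages

Terms are built over a ranked alphabet, and $\operatorname{ar}(t)$ is the arity of the root of $t$. A *context* $c$ is a term with one hole $\diamond$, and $c[t]$ is the result of filling the hole with $t$. We write $\mathcal S(\mathcal E)$ for the set of subterms of a set $\mathcal E$, and $[M]$ for $\{1,\dots,M\}$. Constants hidden in $O_k$ and $\Omega_k$ depend only on $k$.

A DFTA is a deterministic bottom-up tree automaton, possibly partial, with transitions $f(q_1,\dots,q_r)\to q$. For a DFTA $\mathcal B$, we write $\mathcal L_{\mathcal B}$ for its language and $\delta_{\mathcal B}(t)$ for the state reached on $t$, if $t$ has a run.

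Let $\mathcal L$ be regular. A term $t$ is *live* if $c[t]\in\mathcal L$ for some context $c$, and *dead* otherwise. Two terms are *congruent* if the same contexts complete them into $\mathcal L$. The states of the *minimal automaton* $\mathcal A$ are the congruence classes of live terms. As in [4], there is no sink state. We write $\delta$ for $\delta_{\mathcal A}$. Each live term $t=f(t_1,\dots,t_r)$ has a *root transition* $f(\delta(t_1),\dots,\delta(t_r))\to\delta(t)$, and all transitions of $\mathcal A$ arise in this way.

Let $S$ be a finite set of live terms, closed under subterms. A transition is *covered* by $S$ if it is the root transition of a term of $S$, and *missing* otherwise. A state is *seen* if it belongs to $\delta(S)$. A covered transition involves only seen states. We put

$$\|S\|=\sum_{s\in S}(1+\operatorname{ar}(s)).$$

## 3 Learning from incomplete samples

### 3.1 The learning paradigm

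A *sample* is a finite nonempty set $\mathcal E\subseteq\mathcal L$. Its *size* $n$ is its total number of nodes, and its *shared size* is $N=\|\mathcal S(\mathcal E)\|\le2n$. Its *defect* is the number of transitions of $\mathcal A$ not covered by $\mathcal S(\mathcal E)$. Deleting these transitions leaves an automaton whose language is $\mathcal L_{\mathcal E}$. Representative samples are those of defect $0$.

The learner knows the alphabet, receives $\mathcal E$ and $k$, and may query terms of any size. It is *$k$-safe* if its output satisfies $\mathcal L_{\mathcal E}\subseteq\mathcal L_{\mathcal H}\subseteq\mathcal L$ whenever the defect is at most $k$. It is *$k$-exact* if $\mathcal L_{\mathcal H}=\mathcal L$ on the same inputs. A randomized learner must succeed with probability at least $2/3$ on each such input.

*Example 1.* Let $\mathcal L=\{a,g(a),g(g(a))\}$ and $\mathcal E=\{g(a)\}$. The defect is $1$. The table of ALTEX has rows $a,g(a)$ and columns $\diamond,g(\diamond)$, and its four entries are all $1$. The output therefore accepts every $g^j(a)$, so ALTEX is not $1$-safe.

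**Lemma 1.** *Let $\mathcal B$ be a DFTA for $\mathcal L$. If its runs on $\mathcal E$ use all but at most $k$ of its transitions, then $\mathcal E$ has defect at most $k$.*

*Proof.* For each missing transition of $\mathcal A$, choose a live term having it as root transition, and take the last transition of the run of $\mathcal B$ on this term. Two terms whose runs end with the same transition of $\mathcal B$ have the same root symbol and congruent arguments. So the transitions taken in $\mathcal B$ are distinct, and none is used on $\mathcal E$. ∎

**Lemma 2.** *Let $\mathcal L_0,\dots,\mathcal L_P$ contain $\mathcal E$, and let the symmetric differences $D_i=\mathcal L_i\triangle\mathcal L_0$, $i\in[P]$, be pairwise disjoint. Suppose that a learner given $\mathcal E$ outputs an automaton for $\mathcal L_0$ with probability at least $2/3$ on target $\mathcal L_0$, and at most $1/3$ on each other $\mathcal L_i$. Then its expected number of queries on target $\mathcal L_0$ is at least $P/3$.*

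*Proof.* Run the learner on $\mathcal L_0$ and on $\mathcal L_i$ with the same random bits. The two runs coincide unless the first queries a term of $D_i$. It must therefore do so with probability at least $1/3$. Sum over the disjoint sets $D_i$. ∎

### 3.2 A hard representative sample

**Theorem 1.** *Let $k\ge0$, $M\ge3$ and $e=2+\lceil k/2\rceil$. There is a regular language over symbols of arity at most two, with a representative sample of size $n\le(k+6)M$, on which every randomized $k$-safe learner asks at least*

$$\tfrac29M^{e}\ \ge\ \tfrac29\Big(\frac n{k+6}\Big)^{e}$$

*queries in expectation. Over a fixed alphabet of five symbols, there are arbitrarily large representative samples that require $\Omega_k(N^e)$ and $\Omega_k((n/\log n)^e)$ queries.*

*Proof.* Let $\ell=2+\lfloor k/2\rfloor$. Take a binary symbol $f$, a unary symbol $g$, and constants $b$ and $a_{i,v}$ for $i\in[\ell]$, $v\in[M]$. For $x\in[M]^\ell$ let

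$$w(x)=f(\cdots f(f(a_{1,x_1},a_{2,x_2}),a_{3,x_3})\cdots,a_{\ell,x_\ell}).$$

The language and the sample are

$$\mathcal L_0=\{g^j(w(x)):j\ge0,\ x\in[M]^\ell\}\cup\{g^j(b):j\ne M\},$$

$$\mathcal E=\{g(w(v,\dots,v)):v\in[M]\}\cup\{g^{M+1}(b)\}.$$

Thus $n=(2\ell+1)M+2\le(k+6)M$. An automaton for $\mathcal L_0$ has the transitions

$$a_{i,v}\to\beta_i,\qquad f(q_{i-1},\beta_i)\to q_i\quad(2\le i\le\ell),$$

$$b\to\gamma_0,\qquad g(\gamma_j)\to\gamma_{j+1}\quad(0\le j\le M),\qquad g(q_\ell)\to q_\ell,$$

where $q_1=\beta_1$ and $\gamma_{M+1}=q_\ell$. Its final states are $q_\ell$ and $\gamma_0,\dots,\gamma_{M-1}$. All its transitions are used on $\mathcal E$, so $\mathcal E$ is representative by Lemma 1.

Fix $z\in[M]^\ell$ with $z_1\ne z_2$. We modify the automaton so that it singles out $w(z)$. Redirect each constant $a_{i,z_i}$ to a new state $\alpha_i$, put $p_1=\alpha_1$, and add for $2\le i\le\ell$ the transitions

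$$f(p_{i-1},\alpha_i)\to p_i,\qquad f(p_{i-1},\beta_i)\to q_i,\qquad f(q_{i-1},\alpha_i)\to q_i .$$

The states $p_2,\dots,p_{\ell-1}$ are new. No new state is final. We deal with $p_\ell$ below.

We count the unused transitions. At level $i=2$, the examples with $v=z_1$, $v=z_2$ and $v\notin\{z_1,z_2\}$ use three of the four binary transitions, and all reach $q_2$. At each level $i\ge3$, the examples use the two transitions with first argument $q_{i-1}$. All transitions of arity $0$ or $1$ are used. This leaves $1+2(\ell-2)=2\lfloor k/2\rfloor+1$ unused transitions, among them $f(p_{\ell-1},\alpha_\ell)\to p_\ell$.

- If $k$ is even, delete that transition. The language becomes $\mathcal L_0\setminus\{g^j(w(z)):j\ge0\}$.
- If $k$ is odd, choose $j\in[M]$ and set $p_\ell=\gamma_{M-j}$. The language becomes $\mathcal L_0\setminus\{g^j(w(z))\}$.

In both cases the language contains $\mathcal E$, and the defect is at most $k$ by Lemma 1. We obtain $(M-1)M^{e-1}\ge\frac23M^e$ proper sublanguages of $\mathcal L_0$, whose differences from $\mathcal L_0$ are pairwise disjoint. The output $\mathcal L_0$ is unsafe for each of them, so Lemma 2 gives the bound.

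For the second statement, let $M$ be a power of two and use the symbols $f,g,b$, a constant $a$ and a unary symbol $g'$. Replace $a_{i,v}$ by the unary term that spells, upward from the leaf $a$, the word $g^ig'$ followed by the $\log_2M$ binary digits of $v-1$, written with $g$ and $g'$.

The automata read $g^ig'$ to determine $i$, and then count digits. The modified automata also remember whether the digits read so far agree with those of $z_i-1$, and so end in $\alpha_i$ or $\beta_i$. Every code occurs in $\mathcal E$, so all the transitions needed to read codes are used. The rest of the proof is unchanged, and now $n=O_k(M\log M)$ and $N=O_k(M)$. ∎

*Remark 1.* The proof uses only that the learner is exact on representative samples and does not overgeneralize when the defect is at most $k$. If $k$ tends to infinity with $n$, however slowly, no learner with these two properties asks polynomially many queries. Taking $M=3$ gives $2^{\Omega(n)}$ queries for a defect bound linear in $n$.

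## 4 Safe learning of regular tree languages

### 4.1 Observation table

The learner maintains a set $S\supseteq\mathcal S(\mathcal E)$ of live terms, closed under subterms. For each $s\in S$ it stores a context $c_s$ with $c_s[s]\in\mathcal L$. Initially these contexts are cut out of the sample.

Let $F$ be a finite set of contexts that contains $\diamond$, every $c_s$, and every context

$$c_s[f(s_1,\dots,s_{i-1},\diamond,s_{i+1},\dots,s_r)],\qquad s=f(s_1,\dots,s_r)\in S,\ i\in[r].\tag{1}$$

For any term $t$, let $\operatorname{row}(t)=\{c\in F:c[t]\in\mathcal L\}$. Congruent terms have equal rows, so each state $q$ of $\mathcal A$ has a row $\operatorname{row}(q)$. Dead terms have empty rows, and terms of $S$ have nonempty rows.

The table is *consistent* if any two terms of $S$ with the same root symbol and the same sequence of argument rows have the same row. It then defines a DFTA $\mathcal H$. The states are the rows of terms of $S$, and those containing $\diamond$ are final. Each $s=f(s_1,\dots,s_r)\in S$ gives the transition

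$$f(\operatorname{row}(s_1),\dots,\operatorname{row}(s_r))\to\operatorname{row}(s).$$

The following lemma is the construction of [4], with one context added per repair.

**Lemma 3.** *A consistent table with $|F|=O(\|S\|)$ can be built with $O(\|S\|^2)$ queries. The map $\operatorname{row}$ sends each covered transition to a transition of $\mathcal H$. In particular, $\delta_{\mathcal H}(s)=\operatorname{row}(s)$ for $s\in S$, and $\mathcal L_{\mathcal E}\subseteq\mathcal L_{\mathcal H}$.*

*Proof.* Start with the at most $1+\|S\|$ required contexts. Suppose that $c\in F$ separates two terms $f(s_1,\dots,s_r)$ and $f(s'_1,\dots,s'_r)$ of $S$ whose argument rows agree. Change the arguments one at a time, querying the result in $c$. The answer changes at some position $i$. Then $c[f(s'_1,\dots,s'_{i-1},\diamond,s_{i+1},\dots,s_r)]$ separates $s_i$ from $s'_i$, and we add it to $F$.

Each repair costs $O(\|S\|)$ queries and increases the number of distinct rows, so there are fewer than $|S|$ repairs. The other assertions follow from the definition of $\mathcal H$. ∎

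A term $t$ is *faulty* if $\delta_{\mathcal H}(t)$ is defined and differs from $\operatorname{row}(t)$. If no term is faulty, then $\mathcal L_{\mathcal H}\subseteq\mathcal L$, because $\diamond\in F$. The next lemma turns any faulty term, even a dead one, into a new positive example.

**Lemma 4.** *Suppose that a faulty term with at most $k+1$ distinct subterms outside $S$ is given. With $O_k(\|S\|^2)$ queries one can find a term $y$ and a context $c$ such that $c[y]\in\mathcal L$, the root transition of $y$ is missing, and $y$ has at most $k+1$ distinct subterms outside $S$.*

*Proof.* Compute the rows of the subterms outside $S$, and take a minimal faulty subterm $t=f(t_1,\dots,t_r)$. The transition of $\mathcal H$ at its root comes from some $s=f(s_1,\dots,s_r)\in S$. We have $\operatorname{row}(s_i)=\operatorname{row}(t_i)$ for all $i$, and $\operatorname{row}(s)\ne\operatorname{row}(t)$. Compute the rows of

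$$y_j=f(t_1,\dots,t_j,s_{j+1},\dots,s_r),\qquad 0\le j\le r,$$

and take the least $j$ with $\operatorname{row}(y_j)\ne\operatorname{row}(s)$. Then $j\ge1$.

If $\operatorname{row}(y_j)\neq\emptyset$, let $y=y_j$. A term of $S$ with the same root transition would contradict consistency, together with $s$.

If $\operatorname{row}(y_j)=\emptyset$, let $y=y_{j-1}$, whose row is $\operatorname{row}(s)\neq\emptyset$. Suppose that $s'=f(s'_1,\dots,s'_r)\in S$ has the same root transition as $y$. The context (1) for $s'$ and position $j$ belongs to $\operatorname{row}(s'_j)=\operatorname{row}(s_j)=\operatorname{row}(t_j)$. The other arguments of $s'$ are congruent to those of $y_j$. Hence $c_{s'}[y_j]\in\mathcal L$, which contradicts $\operatorname{row}(y_j)=\emptyset$.

In both cases take $c\in\operatorname{row}(y)$. Every proper subterm of $y$ outside $S$ is a proper subterm of $t$, and $t\notin S$. So there are at most $k$ of them. ∎

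### 4.2 Test terms

Fix an order on the transitions of $\mathcal H$. For each state $h$, fix a term $\operatorname{rep}(h)\in S$ with row $h$. A position $i$ of a transition $f(h_1,\dots,h_r)\to h$ is *early* if it is among the first $2k+1$ positions that carry the state $h_i$.

A *seed* is a pair $(s,i)$ with $s\in S$ and $0\le i\le\operatorname{ar}(s)$. It *supplies* the term $s$ and the position $i$. There are $\|S\|$ seeds.

From a set $Y$ of seeds we build sequences $u_1,u_2,\dots$ of at most $k+1$ terms. Each $u_j$ is obtained in two steps.

1. Choose a starting term. It is either a term supplied by $Y$, or a term $f(\operatorname{rep}(h_1),\dots,\operatorname{rep}(h_r))$. In the second case, $f(h_1,\dots,h_r)\to h$ must be one of the first $k+1$ transitions having $\delta_{\mathcal H}(u_i)$ as an argument, for some $i<j$.
2. Replace at most $k+1$ arguments of the starting term. Each new argument is supplied by $Y$ or is one of $u_1,\dots,u_{j-1}$, and has the same state in $\mathcal H$ as the argument it replaces. Each changed position is supplied by $Y$ or is early for the transition of $\mathcal H$ at the root.

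Let $T_d$ be the set of all terms obtained with $|Y|\le d$. They all have a run in $\mathcal H$ and at most $k+1$ distinct subterms outside $S$.

Once $Y$ is fixed, each step offers at most $d+k(k+1)$ starting terms. Each replacement offers at most $d+k$ terms, and then at most $d+2k+1$ positions. Hence

$$|T_d|=O_k(\|S\|^d)\qquad\text{for }d\le k+2.\tag{2}$$

The next lemma is the heart of the upper bound.

**Lemma 5.** *Suppose that the table is consistent, that at most $k$ transitions are missing, and that some term is faulty. Then $T_{2+\lfloor k/2\rfloor}$ contains a dead term, or $T_{1+\lceil k/2\rceil}$ contains a faulty term.*

We prove it in the Appendix.

### 4.3 The algorithm

The algorithm of Figure 1 looks for both kinds of witness. A dead test term is exposed by one query, whereas a faulty one may require a whole row.

```
Input: a sample E and an integer k
S := the subterms of E, with contexts c_s cut out of E
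loop
   build F and H afresh                               (Lemma 3)
   for each u in T_{2+floor(k/2)}:
      choose one context c in δ_H(u) and query c[u]
   for each u in T_{1+ceil(k/2)}:
      compute row(u)
   if no answer shows a test term to be faulty, return H
   compute y and c from a faulty test term            (Lemma 4)
   add the subterms of y to S, with contexts cut out of c[y]
end loop
```

**Fig. 1.** The safe learner

**Theorem 2.** *The algorithm of Figure 1 is $k$-safe over every ranked alphabet. On samples of defect at most $k$ it asks $O_k(N^{2+\lceil k/2\rceil})$ queries, hence $O_k(n^{2+\lceil k/2\rceil})$. For fixed $k$ it runs in time polynomial in $n$.*

*Proof.* If $u$ is dead, the query $c[u]$ with $c\in\delta_{\mathcal H}(u)$ is answered negatively, which shows $u$ to be faulty. So by Lemma 5, no term is faulty when the algorithm returns. With Lemma 3 this gives $\mathcal L_{\mathcal E}\subseteq\mathcal L_{\mathcal H}\subseteq\mathcal L$.

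Each iteration that does not return covers a missing transition, so there are at most $k+1$ iterations. Each adds at most $k+1$ terms to $S$. Their symbols occur in $\mathcal E$, so each term increases $\|S\|$ by at most $N$. Thus $\|S\|=O_k(N)$ throughout. By (2) and Lemmas 3 and 4, an iteration asks

$$O_k\big(N^2+N^{2+\lfloor k/2\rfloor}+N^{1+\lceil k/2\rceil}\cdot N\big)$$

queries.

It remains to bound the size of the queries. An iteration multiplies the size of the largest term by at most $(n+1)^{k+1}$. In every context of $F$, the hole has depth $O_k(N)$, and the subterms hanging off the path to the hole belong to $S$. So all objects handled have polynomial size for fixed $k$. ∎

## 5 Identification of regular tree languages

An exact learner must also discover transitions of which $\mathcal H$ has no trace. Here the arity does enter the exponent.

**Theorem 3.** *Fix $k\ge1$ and $r\ge2$. Over every fixed alphabet of maximum arity $r$, there is a deterministic $k$-exact learner that asks $O(n^{(r-1)k+2})$ queries. Over an alphabet with one symbol of arity $r$, one unary symbol and two constants, every randomized $k$-exact learner needs $\Omega(n^{(r-1)k+2})$ expected queries in the worst case.*

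*Proof.* *Lower bound.* Let $\mathcal E=\mathcal L_0=\{g^M(a),g^M(b)\}$, so that $n=2M+2$. Nest $k$ copies of the $r$-ary symbol $f$ along their first arguments. Fill each of the $(r-1)k+1$ free places with some $g^i(a)$, $i\in[M]$, and put some $g^j$, $j\in[M]$, on top. This gives $M^{(r-1)k+2}$ distinct terms $t$.

The language $\mathcal L_0\cup\{t\}$ is accepted by the two chains for $\mathcal L_0$ and $k$ further transitions, one for each copy of $f$. The topmost of these leads to the state of $g^{M-j}(b)$, and the others lead to new states. Lemmas 1 and 2 give the bound.

*Upper bound.* Modify Figure 1 as follows. Before returning, compute the rows of all terms with at most $k$ distinct subterms outside $S$. Suppose that one of them has a nonempty row and no run in $\mathcal H$. It is live, and by Lemma 3 its run in $\mathcal A$ uses a missing transition. Add its subterms to $S$, with contexts obtained from its row, and start a new iteration. There are still at most $k+1$ iterations, and $\|S\|=O(n)$.

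If a term has $j\geq1$ distinct subterms outside $S$, these have at most $jr$ argument places and fill at least $j-1$ of them themselves. So there are $O(n^{(r-1)k+1})$ terms to examine, each at a cost of $O(n)$ queries. This dominates the bound of Theorem 2.

When the algorithm returns, no term is faulty. It remains to prove $\mathcal L\subseteq\mathcal L_{\mathcal H}$. Choose a term $t_q$ for each state $q$ of $\mathcal A$. For seen states, take it in $S$. Treat the other states one at a time, each time applying a transition to terms already chosen.

For a missing transition $\theta:f(q_1,\dots,q_j)\to q$, let $t_\theta=f(t_{q_1},\dots,t_{q_j})$. Each of its subterms outside $S$ is $t_{\theta'}$ for some missing $\theta'$, so $t_\theta$ was examined. If $\operatorname{row}(q)\ne\emptyset$, then $t_\theta$ has a run in $\mathcal H$. As no term is faulty, $\operatorname{row}$ sends $\theta$ to a transition of $\mathcal H$.

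Together with Lemma 3, this shows that every transition whose target has a nonempty row is sent to a transition of $\mathcal H$. Its arguments then have nonempty rows too. The row of a final state contains $\diamond$. By induction from the root, every accepting run of $\mathcal A$ is sent to an accepting run of $\mathcal H$. ∎

## 6 Conclusion

Representativeness can be relaxed by any fixed number $k$ of transitions while keeping a polynomial learner that never overgeneralizes and whose exponent ignores the arity. The best exponent is $2+\lceil k/2\rceil$, so no unbounded relaxation is possible. If exact identification is required, a single missing transition already puts the arity in the exponent. In this sense the hypothesis of [4] is indeed minimal.

We have not optimized the dependence of the constants on $k$. We also leave open whether safe learning over a fixed alphabet can save a polylogarithmic factor when the sample is measured by its number of nodes.

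## Appendix – Proof of Lemma 5

We choose a shortest derivation of an error and count the seeds needed to rebuild it. We show that every seed beyond the first two accounts for two missing transitions.

### Step 1. Lifts and chains

Let $V$ be the set of seen states. A *lift* of a transition $\tau:f(h_1,\dots,h_r)\to h$ of $\mathcal H$ is an expression $f(q_1,\dots,q_r)$ in which each $q_i$ is a state of $\mathcal A$ with row $h_i$. A lift determines $\tau$. We say that the lift is

- *over* a set of states if all the $q_i$ belong to that set;
- *correct* if it is the left side of a transition of $\mathcal A$ whose target has row $h$;
- *covered* if it is the left side of a covered transition.

Every $\tau$ has a covered lift, and covered lifts are correct by Lemma 3. Let $\mu$ be the number of correct uncovered lifts. Each is the left side of a missing transition, so $\mu\le k$.

A *chain* is a sequence of lifts $\lambda_1,\dots,\lambda_{m+1}$ such that

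- $\lambda_1,\dots,\lambda_m$ are correct and lead to distinct unseen states $z_1,\dots,z_m$;
- each $\lambda_j$ is over $W_j=V\cup\{z_1,\dots,z_{j-1}\}$;
- $\lambda_{m+1}$ is incorrect.

A chain exists. Indeed, take a minimal faulty term $t$. Each proper subterm has a run in $\mathcal H$ and is not faulty. So it is live, and the left side of its root transition is a correct lift. The states of the arguments of $t$ form an incorrect lift. Scan the proper subterms bottom-up, keep the first lift leading to each unseen state, and end with the lift at the root of $t$.

Fix a chain with $m$ least. Its lifts are distinct and uncovered, so $m\le k$. If $m\ge1$, all lifts over $W_m$ are correct, since otherwise there would be a shorter chain. Each $z_j$ is an argument of a later lift, since otherwise $\lambda_j$ could be deleted.

We now choose the last lift with care. For a state $h$ of $\mathcal H$, put $h^\circ=\delta(\operatorname{rep}(h))\in V$. Position $i$ of a lift is *marked* if $q_i\ne h_i^\circ$. To *reset* it is to replace $q_i$ by $h_i^\circ$. The *key* of a lift of $\tau$ is the triple

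$$(\text{number of marked positions},\ \text{rank of }\tau,\ \text{sum of the marked positions}),$$

ordered lexicographically. The *distance* of a lift of $\tau$ over $V$ is its Hamming distance to the nearest covered lift of $\tau$.

Among the incorrect lifts over $W_{m+1}$, choose $\lambda_{m+1}$ with least distance if $m=0$, and with least key if $m\ge1$.

Call $\lambda_j$ *basic* if it is over $V$, and let $b$ be the number of basic lifts in the chain. If $m=0$, the only lift is basic. If $m\ge1$, then $\lambda_{m+1}$ is not basic, and for every $j$:

$$\text{each lift over }W_j\text{ with smaller key than }\lambda_j\text{ is correct.}\tag{3}$$

### Step 2. The shape of a non-basic lift

Let $\lambda_j$ be a non-basic lift of $\tau$, with an unseen state $z$ at position $i_0$. In each of the three arguments below, we exhibit distinct lifts over $W_j$ that have smaller key and contain $z$. They are uncovered, and correct by (3), so there are at most $k$ of them.

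(a) *At most $k+1$ positions are marked.* Reset any one marked position other than $i_0$.

(b) *The transition $\tau$ is among the first $k+1$ transitions with argument $\operatorname{row}(z)$.* For each earlier such transition, take a lift with $z$ at one position and no other marked position.

(c) *Each marked position $i$ is early.* Exchange the entry at $i$ with the entry at an earlier unmarked position of the same row. This shows that there are at most $k$ such positions. By (a), at most $k$ marked positions precede $i$.

Let $X$ be the set of seen states that occur at marked positions of non-basic lifts of the chain, and let $x=|X|$. We spend $x$ seeds to supply one term for each state of $X$.

### Step 3. Counting around the non-basic lifts

**Claim A.** *There are at least $3(b-1)+2x$ distinct lifts with an unseen argument, all correct except possibly $\lambda_{m+1}$.*

*Proof.* For $m=0$ the bound is $0$. Let $m\ge1$. Assign each state of $X\cup\{z_1,\dots,z_m\}$ to one marked position where it occurs, in one non-basic lift of the chain. We say that this lift *owns* the state and the position.

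Let $\lambda$ be a non-basic lift of the chain that owns $d$ unseen states and $w$ seen states. We form a family of lifts by keeping some positions of $\lambda$ and resetting all the others.

- If $d\ge1$, keep a nonempty subset of the $d$ owned unseen positions and any subset of the $w$ owned seen positions. This gives $(2^d-1)2^w$ lifts.
- If $d=0$, keep one fixed position holding an unseen state, and a nonempty subset of the $w$ owned seen positions. This gives $2^w-1$ lifts.

The families are pairwise disjoint. If a member has a seen state at a marked position, then $\lambda$ is the owner of that state. If it has none, then $d\ge1$ and $\lambda$ is the owner of its unseen states.

Each member equals $\lambda$ or has fewer marked positions. By (3), it is correct unless it is $\lambda_{m+1}$.

Each family has at least $3(d-1)+2w$ members:

- for $d=0$, we have $2^w-1\ge2w-3$;
- for $d=1$, we have $2^w\ge2w$;
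- for $d\ge2$, we have $(2^d-1)2^w\ge3(d-1)(1+w)\ge3(d-1)+2w$.

There are $m+1-b$ non-basic lifts. Their values of $d$ sum to $m$, and their values of $w$ sum to $x$. The total is therefore at least $3(b-1)+2x$. ∎

### Step 4. Counting around the basic lifts

A set of seeds *realizes* a lift $f(q_1,\dots,q_r)$ over $V$ if one application of the two steps of Section 4.2, using only supplied terms, gives a term $f(t_1,\dots,t_r)$ with $\delta(t_i)=q_i$ for all $i$.

**Claim B.** *For some integer $y$, the basic lifts are realized by at most $y$ seeds, and there are at least $2y-3b$ distinct uncovered lifts over $V$, all correct except possibly $\lambda_{m+1}$.*

*Proof.* Lifts of different transitions are different. It is therefore enough to prove the claim for the $b_\tau\ge1$ basic lifts of one transition $\tau:f(h_1,\dots,h_r)\to h$, with an integer $y_\tau$, and to sum over $\tau$. Put

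$$V_i=\{q\in V:\operatorname{row}(q)=h_i\},\qquad d_i=|V_i|-1,\qquad D=\sum_i d_i,\qquad I=\{i:d_i>0\}.$$

The lifts of $\tau$ over $V$ form the product $V_1\times\dots\times V_r$. Let $\lambda$ be a basic lift of $\tau$ with greatest distance $J\ge1$, and let $\kappa$ be a covered lift nearest to it. All lifts in the product with distance less than $J$ are correct. If $m\ge1$, all lifts in the product are correct.

A lift of distance $1$ is realized by two seeds. One supplies a term of $S$ for an adjacent covered lift, together with the position to change. The other supplies the new argument.

*Case $J=1$.* Take $y_\tau=2b_\tau$. The basic lifts themselves are $b_\tau=2y_\tau-3b_\tau$ uncovered lifts.

From now on let $J\ge2$, so that $|I|\ge2$. We first show that $|I|\le k$. For each $i\in I$, choose two states of $V_i$ that include the entries of $\kappa$ and $\lambda$ at position $i$. These choices span a cube of dimension $|I|$. Such a cube is $|I|$-connected, so it contains $|I|$ internally disjoint paths from $\kappa$ to $\lambda$. Along each path, the distance goes from $0$ to $J\ge2$ in steps of at most $1$. So each path has an inner vertex of distance $1$, which is correct and uncovered. Hence $|I|\le\mu\le k$.

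Any position with the same row as a position of $I$ also belongs to $I$. So all positions of $I$ are early, and we may change all of them at once. This gives two ways to realize lifts.

- A lift of distance $j$ is realized by $j+1$ seeds: one for a nearest covered lift, and one for each changed argument.
- All lifts in the product are realized by one set of $D+1$ seeds: one for $\kappa$, and, for each $i$, one for each of the $d_i$ other states of $V_i$.

*Case $J\ge2$ and $m=0$.* Here $b_\tau=1$ and $\lambda=\lambda_{m+1}$. Take $y_\tau=J+1$. Copy into $\kappa$ any nonempty subset of the $J$ entries of $\lambda$ that differ from it. The resulting lifts differ from $\lambda$ in fewer than $J$ positions, so they are uncovered. Except for $\lambda$, they have distance less than $J$, so they are correct. Their number is $2^J-1\ge2J-1=2y_\tau-3$.

*Case $J=2$ and $m\ge1$.* Take $y_\tau=\min(3b_\tau,D+1)$. The lift $\lambda$ and its $D$ neighbours are uncovered, and $D+1\ge2y_\tau-3b_\tau$.

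*Case $J\ge3$ and $m\ge1$.* Take $y_\tau=D+1$. All lifts that differ from $\lambda$ in at most two positions are uncovered. Since $|I|\ge2$, their number is

$$1+D+\sum_{i<i'}d_id_{i'}\ \ge\ 1+D+(D-1)\ =\ 2D\ \ge\ 2y_\tau-3b_\tau .$$

This proves the claim. ∎

### Step 5. The test term

The lifts of Claims A and B are uncovered, and no lift occurs in both claims. At most one of them is incorrect. Hence

$$\mu\ \ge\ 3(b-1)+2x+2y-3b-1\ =\ 2(x+y)-4,$$

which gives

$$x+y\le2+\lfloor\mu/2\rfloor.\tag{4}$$

Let $Y$ be the set of at most $x+y$ seeds chosen above. We build terms $u_1,\dots,u_{m+1}$ by the rules of Section 4.2. The arguments of $u_j$ will reach the entries of $\lambda_j$ in $\mathcal A$, and the rows of these entries in $\mathcal H$. For $j\le m$, the correctness of $\lambda_j$ then gives $\delta(u_j)=z_j$ and $\delta_{\mathcal H}(u_j)=\operatorname{row}(z_j)$.

For basic $\lambda_j$, use Claim B. For non-basic $\lambda_j$, start from $f(\operatorname{rep}(h_1),\dots,\operatorname{rep}(h_r))$, which is allowed by (b). At each marked position, put the supplied term if the entry lies in $X$, and put $u_i$ if the entry is $z_i$. These replacements are allowed by (a) and (c). Since $m+1\le k+1$, we have $u_{m+1}\in T_{x+y}$.

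If $\lambda_{m+1}$ is not the left side of a transition of $\mathcal A$, then $u_{m+1}$ is dead. By (4), it belongs to $T_{2+\lfloor k/2\rfloor}$.

Otherwise $\lambda_{m+1}$ leads to a state with the wrong row, so $u_{m+1}$ is faulty. This transition is missing and is not counted by $\mu$. Hence $\mu\le k-1$, and (4) gives

$$x+y\le2+\lfloor(k-1)/2\rfloor=1+\lceil k/2\rceil .$$

So $u_{m+1}\in T_{1+\lceil k/2\rceil}$, which proves Lemma 5. ∎
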